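\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\sem}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dsum}{\delta_{\mathrm{sum}}}

\title{A Universal Disagreement Rate for Sum-based Semantics on\\ Random Acyclic Quantitative Bipolar Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradual semantics for Quantitative Bipolar Argumentation Frameworks (QBAFs) may satisfy the same postulates and still evaluate an acyclic framework very differently. We determine the size of this disagreement on random acyclic QBAFs with uniform initial strengths, equally likely attacks and supports, and expected in-degree growing to infinity, however slowly. We prove that any two distinct open-minded sum-based semantics with continuous monotone influence functions, however close, almost surely give opposite extreme strengths to a limiting fraction $D=0.2101\ldots$ of the arguments, where $\cos(\pi D)=1-D$. The average of $k$ such semantics is at limiting mean square distance $D/(2k)$ from one explicit semantics, which is a function of the ratio-sensitive aggregation of Alfano et al. Finally, within a class of regular semantics, we characterize those that are robust to small errors on these frameworks. The quadratic energy, MLP-based and Euler-based semantics are not robust, modified quadratic energy is, and the DReLU-based semantics is robust exactly up to a critical value of its parameter.
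\end{abstract}

\section{Introduction}

Formal argumentation models a dispute as a graph of interacting arguments~\cite{Dung}. In a \emph{Quantitative Bipolar Argumentation Framework} (QBAF), arguments attack and support one another and carry initial strengths, which a \emph{gradual semantics} turns into final strengths~\cite{BRT,MN}. Well-known semantics are DF-QuAD (\sem{dfq})~\cite{Rago}, Restricted Euler-based (\sem{reb})~\cite{AB}, Quadratic Energy (\sem{qen})~\cite{P18}, and MLP-based (\sem{mlp})~\cite{P21}. The last three are \emph{sum-based}: they aggregate by subtracting the total attack from the total support.

Alfano et al.~\cite{Alfano} recently pointed out two difficulties. First, these semantics can give very different results, even without cycles. Second, sum-based aggregation treats a narrow margin in a heavily contested debate like the same margin in an uncontested one. To address the second difficulty, they introduced a \emph{ratio-sensitive} aggregation function and two semantics built on it, \sem{mqe} and \sem{drl}.

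The first difficulty raises questions that examples and postulates do not answer. Is disagreement typical or exceptional? Is it small when the semantics are similar? Does the new aggregation help? The next example anticipates the answer to the first two questions.

\begin{example}\label{ex:intro}\rm
Obtain $\sem{qen}'$ from \sem{qen} by dividing the aggregated value by $1.001$. Given the same attackers and supporters, the two semantics return strengths that differ by less than $0.0005$. Now let a debate grow one argument at a time. Each new argument has a uniformly random initial strength, and each earlier argument independently attacks it with probability $0.1$ or supports it with probability $0.1$. By Theorem~\ref{thm:main}, in the long run about $21\%$ of the arguments have strength close to $1$ under one of the two semantics and close to $0$ under the other. The fraction is exactly the same for \sem{qen} and \sem{mlp}.\hfill$\Box$
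\end{example}

We also show that the two difficulties are connected: the aggregation proposed for the second one is what sum-based semantics agree on.

\medskip\noindent\textbf{Contributions.}
All results concern large random acyclic QBAFs with uniform initial strengths, equally likely attacks and supports, and growing expected in-degree (Definition~\ref{def:model}).
\begin{itemize}
\item We prove that every two distinct open-minded sum-based semantics (Definition~\ref{def:sum}) give opposite verdicts on the same limiting fraction $D=0.2101\ldots$ of the arguments. At constant edge density, changing only the initial strength of the first argument has the same effect.
\item We identify the consensus of these semantics. The average of many of them approaches an explicit function of the aggregation $\dsum$ of~\cite{Alfano}.
\item For regular semantics (Definition~\ref{def:regular}), which include all those named above, we give a necessary and sufficient condition for robustness to small errors. Together with Weakening and Strengthening, robustness forces the discounting of narrow margins advocated in~\cite{Alfano}, for almost every initial strength.
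\item We show that \sem{qen}, \sem{mlp} and \sem{reb} are not robust, that \sem{mqe} is, and that \sem{drl} has a sharp threshold in its parameter $\gamma$.
\end{itemize}
Complete proofs are in the Appendix.

\section{Preliminaries}

In this section, we recall QBAFs and the semantics that we compare.

\begin{definition}[Syntax]
A QBAF is a tuple $\Delta=\langle A,R,S,\tau\rangle$, where $A$ is a finite set of arguments, $R,S\subseteq A\times A$ are disjoint attack and support relations, and $\tau:A\to[0,1]$ gives the initial strengths.
\end{definition}

We only consider acyclic QBAFs. A semantics is given by a Borel \emph{update function} $F(\tau,B)\in[0,1]$, where $B=(B^+,B^-)$ is a pair of finite multisets of numbers in $[0,1]$. Final strengths are computed in topological order by $\rho(a)=F(\tau_a,B)$, where $B^+$ (resp., $B^-$) contains the final strengths of the supporters (resp., attackers) of $a$. We write $\alpha^\pm$ for the sum of $B^\pm$, and
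\[
\alpha=\alpha^+-\alpha^-,\qquad s=\alpha^++\alpha^-,\qquad \bar B=(B^-,B^+).
\]
The initial strengths $0$ and $1$ will have probability zero. Hence all conditions on semantics, including being distinct, refer to $\tau\in(0,1)$.

\paragraph{Sum-based semantics.} These depend on $B$ only through $\alpha$.

\begin{definition}\label{def:sum}
A semantics is \emph{sum-based} if $F(\tau,B)=\iota(\tau,\alpha)$, where the influence function $\iota$ is continuous on $(0,1)\times\R$, nondecreasing in $\alpha$, and satisfies $\iota(\tau,0)=\tau$. It is \emph{open-minded}~\cite{P19} if $\iota(\tau,\alpha)$ tends to $0$ as $\alpha\to-\infty$ and to $1$ as $\alpha\to+\infty$.
\end{definition}

The standard examples are
\[
\iota_{\sem{mlp}}=\frac{\tau e^\alpha}{1-\tau+\tau e^\alpha},\qquad
\iota_{\sem{qen}}=\frac{\tau+\max\{0,\alpha\}^2}{1+\alpha^2},\qquad
\iota_{\sem{reb}}=1-\frac{1-\tau^2}{1+\tau e^\alpha}.
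\]
The first two are open-minded in this sense, and remain so if $\alpha$ is multiplied by a positive constant.

\paragraph{DF-QuAD.} Let $P=\prod_{v\in B^-}(1-v)-\prod_{v\in B^+}(1-v)$. Semantics \sem{dfq} returns $\tau(1+P)$ if $P\le0$, and $\tau+(1-\tau)P$ otherwise.

\paragraph{Ratio-sensitive semantics.} For $q\in\{\mathrm{sum},\max\}$, let $\delta_q=\alpha|\alpha|/q(\alpha^+,\alpha^-)$, with $\delta_q=0$ if $s=0$. The semantics of~\cite{Alfano} are
\[
F_{\sem{mqe}}=\iota_{\sem{qen}}(\tau,\delta_q),\qquad
F_{\sem{drl}}=\big[\tau+\tfrac{\gamma}{2}\delta_q\big]_0^1,
\]
where $\gamma\ge0$ and $[v]_0^1=\min\{1,\max\{0,v\}\}$.

\section{Disagreement between Sum-based Semantics}

We compare semantics on a debate in which each new argument is attacked and supported by earlier ones.

\begin{definition}[Random acyclic QBAF]\label{def:model}
Fix densities $0<p_n\le\bar p<1$ such that $d_n=np_n$ is nondecreasing and tends to infinity. The arguments $a_1,a_2,\ldots$ have initial strengths $\tau_1,\tau_2,\ldots$, uniform on $[0,1]$. For $j\le n$, argument $a_j$ supports $a_{n+1}$ with probability $p_n/2$, attacks it with probability $p_n/2$, and otherwise does neither. All choices are independent. We denote by $\Delta_n$ the QBAF on $a_1,\ldots,a_n$.
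\end{definition}

For $p_n=2/3$, the graph of $\Delta_n$ is uniform among all signed acyclic graphs with the given topological order. Very sparse frameworks are allowed too, since the expected in-degree $d_n$ may grow arbitrarily slowly.

The final strength of $a_j$ is the same in every $\Delta_n$ with $n\ge j$. Thus a semantics determines a \emph{strength sequence} $x=(x_1,x_2,\ldots)$. For two sequences we write
\[
\langle x,y\rangle_n=\frac1n\sum_{j\le n}x_jy_j,\qquad
\|x\|_n^2=\langle x,x\rangle_n,\qquad
c_n(x,y)=\frac{\langle x,y\rangle_n}{\|x\|_n\|y\|_n}.
\]

\subsection{A Universal Rate}

Let $D$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:D}
\cos(\pi D)=1-D.
\end{equation}
It is unique, because $\cos(\pi t)-1+t$ vanishes at $0$ with positive slope, is strictly concave on $[0,1/2]$, and is negative on $[1/2,1]$. Numerically, $0.2101<D<0.2102$. We next state our main result.

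\begin{theorem}\label{thm:main}
On the random acyclic QBAF, let $x$ and $y$ be strength sequences obtained in one of the following ways.
\begin{itemize}
\item[(i)] They come from two distinct open-minded sum-based semantics.
\item[(ii)] The density $p_n$ is constant, both come from the same open-minded sum-based semantics, and $y$ is computed after replacing $\tau_1$ by a different value in $(0,1)$, which may depend on $\tau_1$.
\end{itemize}
Then, almost surely, the empirical distribution of $(x_1,y_1),\ldots,(x_n,y_n)$ converges weakly to the distribution with mass $D/2$ at each of $(0,1)$ and $(1,0)$, and mass $(1-D)/2$ at each of $(0,0)$ and $(1,1)$. In particular, for every $t\in(0,1)$,
\[
\lim_{n\to\infty}\frac1n\,\#\{j\le n:|x_j-y_j|>t\}=D.
\]
\end{theorem}

In (i), the influence functions may differ by an arbitrarily small amount on an arbitrarily small open set. Hence imposing further postulates on open-minded sum-based semantics cannot reduce their limiting disagreement, as long as two of them remain.

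\subsection{Recovering the Ratio-Sensitive Aggregation}

Theorem~\ref{thm:main} suggests evaluating a framework under many sum-based semantics and averaging the results. The outcome is approximated by a single semantics. Let $\Phi$ be the standard normal distribution function.

\begin{definition}[\sem{cns}]
The \emph{consensus} semantics has the update function
\[
F_{\sem{cns}}(\tau,B)=\Phi\Big(\operatorname{sgn}(\dsum)\sqrt{|\dsum|/D}\Big).
\]
\end{definition}

\begin{theorem}\label{thm:consensus}
On the random acyclic QBAF, let $x^1,\ldots,x^k$ be the strength sequences of $k$ pairwise distinct open-minded sum-based semantics, and let $y$ be that of \sem{cns}. Almost surely,
\[
\lim_{n\to\infty}\Big\|\frac{x^1+\cdots+x^k}{k}-y\Big\|_n^2=\frac{D}{2k}.
\]
\end{theorem}

Note that $y$ is computed on its own, without access to the sequences $x^i$. None of the averaged semantics uses the total amount of evidence $s$, and yet their consensus is governed by $\dsum=\alpha|\alpha|/s$. We do not propose \sem{cns} for general use: like the verdicts it summarizes, it takes no account of an argument's own initial strength.

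\begin{example}\rm
Take any $50$ distinct open-minded sum-based semantics. In the limit, \sem{cns} predicts the share of them that accept an argument with root mean square error $\sqrt{D/100}<0.046$.\hfill$\Box$
\end{example}

\section{Robustness Analysis}

We now ask which semantics avoid the behavior of Theorem~\ref{thm:main}. Given a sequence $y$, let $B_j(y)$ collect the $y$-values of the supporters and attackers of $a_j$.

\begin{definition}[Robustness]
Let $\sigma$ be a semantics with update function $F$ and strength sequence $x$. An \emph{$\eta$-perturbation} of $\sigma$ is a sequence $y$ in $[0,1]$ such that each $y_j$ is a measurable function of $\Delta_j$ and
\[
|y_j-F(\tau_j,B_j(y))|\le\eta
\]
for all $j$ beyond some fixed index. We call $\sigma$ \emph{robust} if for every $\varepsilon>0$ there is $\eta>0$ such that every $\eta$-perturbation satisfies $\limsup_n\|x-y\|_n\le\varepsilon$ almost surely.
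\end{definition}

Perturbations cover rounding errors, the use of a nearby update function, and changes to finitely many initial strengths.

\subsection{Characterizing Robust Semantics}

When attacks and supports are equally likely, $\alpha$ is typically of order $\sqrt s$. We consider semantics that have a limiting behavior at this scale.

\begin{definition}[Regular semantics]\label{def:regular}
A semantics is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] Either $F(\tau,B)=1-F(1-\tau,\bar B)$ always holds (Duality), or $F(\tau,B)\ge\tau$ whenever $\alpha\ge0$.
\item[(R2)] There is a Borel function $\varphi:(0,1)\times\R\to[0,1]$, nondecreasing in its second variable and called the \emph{profile}, such that $F(\tau,B_m)\to\varphi(\tau,u)$ whenever $s(B_m)\to\infty$, $\alpha(B_m)/\sqrt{s(B_m)}\to u$, and $\varphi(\tau,\cdot)$ is continuous at $u$.
\end{itemize}
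\end{definition}

Every sum-based semantics is regular, with profile $\iota(\tau,-\infty)$ for $u<0$ and $\iota(\tau,+\infty)$ for $u>0$. Semantics \sem{dfq}, \sem{mqe}, \sem{drl} and \sem{cns} satisfy Duality. Along the sequences in (R2) we have $|P|\le e^{-\min\{\alpha^+,\alpha^-\}}\to0$ and $\delta_q\to\lambda u|u|$, where $\lambda=1$ for $q=\mathrm{sum}$ and $\lambda=2$ for $q=\max$. Hence these semantics are regular too, with the profiles of Table~\ref{tab}.

In expectations, $\tau$ is uniform on $[0,1]$, and $g,g'$ are jointly normal with mean $0$ and variance $1$, independent of $\tau$.

\begin{proposition}\label{prop:scale}
For every regular semantics there is exactly one $r\in(0,1]$ such that
$\E\,\varphi(\tau,\sqrt r g)^2=r\,\E\,\varphi(\tau,\sqrt r g)$.
\end{proposition}

With this $r$, we define the \emph{response} $\psi$, its norm, and the \emph{gain} $\chi$ of the semantics by
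\begin{equation}\label{eq:chi}
\psi(\tau,g)=\varphi(\tau,\sqrt r g),\qquad
\|\psi\|^2=\E\,\psi^2,\qquad
\chi=\frac{\E\,(\partial_g\psi)^2}{\|\psi\|^2}.
\end{equation}
We set $\chi=\infty$ unless $\psi(\tau,\cdot)$ is locally absolutely continuous for almost every $\tau$. The next proposition describes the limiting correlation of two regular semantics.

\begin{proposition}\label{prop:corr}
Let $x,y$ be $0$-perturbations (for instance, the strength sequences) of regular semantics with responses $\psi,\psi'$. For $g,g'$ with correlation $c$, let
\[
\Psi(c)=\frac{\E[\psi(\tau,g)\psi'(\tau,g')]}{\|\psi\|\,\|\psi'\|}.
\]
Then $\Psi$ has at most one fixed point in $[0,1)$. Almost surely, $\|x\|_n\to\|\psi\|$, $\|y\|_n\to\|\psi'\|$, and $c_n(x,y)$ converges to a fixed point of $\Psi$ in $[0,1]$. The limit is less than $1$ if $\psi$ and $\psi'$ are not proportional in $L^2$.
\end{proposition}

This does not give Theorem~\ref{thm:main}, because all open-minded sum-based semantics have the same response. It is, however, the basis of the following characterization.

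\begin{theorem}\label{thm:robust}
A regular semantics $\sigma$ is robust if and only if $\chi\le1$. If $\chi>1$, the map $\Psi$ of the pair $(\sigma,\sigma)$ has a fixed point $c_\sigma\in(0,1)$. In this case, for every regular semantics whose response is not proportional to the response $\psi$ of $\sigma$, the two strength sequences almost surely satisfy
\[
\lim_{n\to\infty}\|x-y\|_n^2\ge\|\psi\|^2(1-c_\sigma).
\]
\end{theorem}

In particular, robustness of a regular semantics does not depend on the densities $p_n$. It also constrains the treatment of narrow margins.

\begin{corollary}\label{cor:dilution}
Let a robust regular semantics satisfy $F(\tau,B)\ge\tau$ when $\alpha>0$ and $F(\tau,B)\le\tau$ when $\alpha<0$ (Strengthening and Weakening in weak form). Then, for almost every $\tau$, we have $F(\tau,B_m)\to\tau$ whenever $s(B_m)\to\infty$ and $\dsum(B_m)\to0$.
\end{corollary}

\begin{example}\rm
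Consider a goal with $m$ supporters and $m+2$ attackers, all of strength $1$, so that $\dsum=-2/(m+1)$. It is argued in~\cite{Alfano}, on intuitive grounds, that the goal should return towards its initial strength as $m$ grows. Every semantics as in Corollary~\ref{cor:dilution} must behave in this way, for almost every initial strength of the goal.\hfill$\Box$
\end{example}

\subsection{Comparing Existing Semantics}

We finally apply Theorem~\ref{thm:robust}. The results are summarized in Table~\ref{tab}.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
 & Profile $\varphi(\tau,u)$ & Gain $\chi$ & Robust\\
\midrule
\sem{dfq} & $\tau$ & $0$ & $\checkmark$\\
\sem{reb} & $\tau^2$ for $u<0$, and $1$ for $u>0$ & $\infty$ & $\times$\\
\sem{qen}, \sem{mlp} & $0$ for $u<0$, and $1$ for $u>0$ & $\infty$ & $\times$\\
\midrule
\sem{mqe} & $\iota_{\sem{qen}}(\tau,\lambda u|u|)$ & $<0.74$ & $\checkmark$\\
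\sem{drl} & $[\tau+\gamma\lambda u|u|/2]_0^1$ & increasing in $\gamma$ & iff $\gamma\lambda\le2\gamma^*$\\
\sem{cns} & $\Phi(u/\sqrt D)$ & $\approx0.52$ & $\checkmark$\\
\bottomrule
\end{tabular}
\caption{Robustness on random acyclic QBAFs ($\lambda=1$ for $q=\mathrm{sum}$, and $\lambda=2$ for $q=\max$).}
\label{tab}
\end{table}

\begin{theorem}\label{thm:existing}
On the random acyclic QBAF, the following hold.
\begin{itemize}
\item[(i)] Semantics \sem{qen}, \sem{mlp} and \sem{reb} are not robust.
\item[(ii)] Semantics \sem{dfq} is robust but \emph{inert}: its strength sequence satisfies $\|x-\tau\|_n\to0$ almost surely.
\item[(iii)] Semantics \sem{mqe} is robust and not inert, for both choices of $q$.
\item[(iv)] There is a constant $\gamma^*\in(1.52,1.64)$ such that \sem{drl} with $q=\max$ (resp., $q=\mathrm{sum}$) is robust if and only if $\gamma\le\gamma^*$ (resp., $\gamma\le2\gamma^*$). It is not inert for $\gamma>0$.
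\item[(v)] Semantics \sem{cns} is robust, and no robust regular semantics gives a smaller limit in Theorem~\ref{thm:consensus}.
\end{itemize}
\end{theorem}

Thus robustness separates \sem{mqe} from \sem{qen}, although they share their influence function. The default value $\gamma=1$ of \sem{drl} lies in the robust range for both choices of $q$.

\begin{example}\rm
Replace $\dsum$ in \sem{mqe} by $\alpha|\alpha|/s^\theta$ with $\theta>0$. Every such aggregation discounts contested margins. For $\theta<1$, the profile is that of \sem{qen}, so the semantics is not robust. For $\theta>1$, the profile is that of \sem{dfq}, so the semantics is inert. The exponent $\theta=1$ used in~\cite{Alfano} is the only one that avoids both defects.\hfill$\Box$
\end{example}

\section{Discussion and Conclusion}

Gradual semantics are usually compared through postulates~\cite{AB,BRT,MN} and experiments~\cite{Alfano}. The known conflict between open-mindedness and contraction concerns convergence on cyclic frameworks~\cite{MN,P19}. Our results concern frameworks on which every computation terminates. We are not aware of an earlier theorem determining how often two gradual semantics disagree.

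Our analysis draws on the study of random networks. Tracking the distance between two copies of a network goes back to Derrida and Pomeau~\cite{DP}, and has been applied to threshold networks~\cite{Kurten,SMD}. The extreme sensitivity of balanced binary networks is known from mean-field theory~\cite{VS}. Correlation maps and the slope-one criterion for chaos appear in the theory of wide neural networks~\cite{Poole}, as does their Hermite expansion~\cite{DFS}. These ideas underlie Proposition~\ref{prop:corr} and Theorem~\ref{thm:robust}.

The closest rigorous work that we know analyzes majority voting on growing random acyclic graphs~\cite{BDL} by stochastic approximation~\cite{Pemantle}. There, unstable equilibria are excluded because the noise is bounded from below. In Theorem~\ref{thm:main}, the noise in the disagreement vanishes at the equilibrium of full agreement, and the two semantics have the same mean-field description. Showing that they nevertheless separate with probability one is the main step of our proof (Appendix~\ref{app:main}).

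Our results are asymptotic, and we give no convergence rates. They do not cover bounded in-degree, unequal frequencies of attacks and supports, or cycles. Semantics that depend on the strongest attacker and supporter~\cite{MN} need not be regular. We leave these cases for future work.

\appendix

\section{Gaussian Limits}

We write $\PP_n$ and $\E_n$ for probability and expectation given $\Delta_n$. A sequence is \emph{adapted} if its $n$-th term is a measurable function of $\Delta_n$. For fixed $n$, let $\xi_j$ be $1$, $-1$ or $0$ according to whether $a_j$ supports $a_{n+1}$, attacks it, or does neither. We use three standard facts; see~\cite[Ch.~12]{Williams} for the first two.
\begin{itemize}
\item[(F1)] If $X$ is bounded and adapted, then $\frac1n\sum_{j<n}(X_{j+1}-\E_jX_{j+1})\to0$ almost surely.
\item[(F2)] (L\'evy's Borel--Cantelli lemma.) For adapted events $E_j$, let $N_n$ count those with $j\le n$ that occur, and let $\Lambda_n=\sum_{j<n}\PP_j(E_{j+1})$. Almost surely, either both are bounded, or both diverge and $N_n/\Lambda_n\to1$.
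\item[(F3)] (Sheppard's formula.) If $g,g'$ have correlation $c$, then $\PP(g>0,g'>0)=\Omega(c):=\frac12-\frac{\arccos c}{2\pi}$.
\end{itemize}
The first lemma is a variant, with a persistent error, of~\cite[Lemma~2.6]{Pemantle}.

\begin{lemma}\label{lem:drift}
Let $0\le X_n\le Y_n\le1$ be adapted, $T_n=\sum_{j\le n}Y_j$, and $w_n=T_n^{-1}\sum_{j\le n}X_j$ (with $0/0=0$). Let $H$ be continuous on a compact interval $K$, and put $m_n=\E_n[X_{n+1}-w_nY_{n+1}]$. Suppose that almost surely $\liminf T_n/n>0$, $w_n\in K$ for large $n$, and $\limsup|m_n-H(w_n)|\le\varepsilon$. Then almost surely the limit points of $w_n$ form an interval on which $|H|\le\varepsilon$.
\end{lemma}

\begin{proof}
For large $n$ we have
\[
w_{n+1}-w_n=\frac{X_{n+1}-w_nY_{n+1}}{T_{n+1}}=\frac{m_n}{T_n}+e_n,
\]
where $e_n$ is the martingale difference $(X_{n+1}-w_nY_{n+1}-m_n)/\max\{1,T_n\}$ plus $O(n^{-2})$. The conditional variances are summable, so $\sum e_n$ converges almost surely. The steps tend to $0$, so the limit points form an interval.

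Suppose that a limit point $w$ has $H(w)>\varepsilon$; the case $H(w)<-\varepsilon$ is symmetric. There is $\theta>0$ such that $m_n\ge\theta$ for all large $n$ with $w_n\in W=[w-3\theta,w+3\theta]$. During a late stay in $W$, the sequence can decrease only by $o(1)$. Each stay ends, because $\sum1/T_n=\infty$. Hence, after a late visit to $[w-\theta,w+\theta]$, the sequence leaves $W$ upwards, and it never again falls below $w+2\theta$. This contradicts the choice of $w$.
\end{proof}

Let $r_n(x)=\|x\|_n^2/\langle x,1\rangle_n$. For nonzero sequences in $[0,1]$ we have $\|x\|_n^2\le r_n(x)\le1$.

\begin{lemma}\label{lem:clt}
Let $F,F'$ be regular with profiles $\varphi,\varphi'$, and let $h:[0,1]^3\to\R$ be continuous. For $g,g'$ with correlation $c$, put
\[
L_h(r,r',c)=\E\,h\big(\tau,\varphi(\tau,\sqrt r g),\varphi'(\tau,\sqrt{r'}g')\big).
\]
Then $L_h$ is continuous on $(0,1]^2\times[0,1]$. If $x,y$ are adapted sequences in $[0,1]$ with $\liminf\|x\|_n>0$ and $\liminf\|y\|_n>0$ almost surely, then almost surely
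\[
\E_n\,h\big(\tau_{n+1},F(\tau_{n+1},B_{n+1}(x)),F'(\tau_{n+1},B_{n+1}(y))\big)-L_h\big(r_n(x),r_n(y),c_n(x,y)\big)\to0.
\]
\end{lemma}

\begin{proof}
For fixed $\tau$, a profile has countably many discontinuities, which a nondegenerate normal variable avoids almost surely. Dominated convergence gives the continuity of $L_h$.

Fix an outcome. It suffices to treat subsequences along which $(r_n(x),r_n(y),c_n)$ converges, say to $(r,r',c)$, where $r,r'>0$. Under $\PP_n$, the sums $\sum\xi_jx_j$ and $\sum\xi_jy_j$ have independent, centered, bounded terms. Their variances $d_n\|x\|_n^2$ and $d_n\|y\|_n^2$ diverge, and their correlation is $c_n$. By Lindeberg's theorem, the standardized pair converges in law to $(g,g')$. The sum $\sum|\xi_j|x_j$ has mean $d_n\langle x,1\rangle_n\to\infty$ and variance at most its mean, so its ratio to its mean tends to $1$ in probability. The same holds for $y$. Thus both values of $s$ diverge in probability, and the two values of $\alpha/\sqrt s$ converge jointly in law to $(\sqrt r g,\sqrt{r'}g')$. Skorokhod's representation, (R2) and dominated convergence complete the proof.
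\end{proof}

Condition (R1) yields two lower bounds. For every adapted $y$ and every $r>0$,
\begin{equation}\label{eq:sixth}
\E_n\,F(\tau_{n+1},B_{n+1}(y))^2\ge\tfrac16,\qquad \E\,\varphi(\tau,\sqrt r g)^2\ge\tfrac16.
\end{equation}
Indeed, $B=B_{n+1}(y)$ and $\bar B$ have the same conditional law. Under Duality, $F$ therefore has mean $1/2$ and second moment at least $1/4$. Under the other alternative, $F\ge\tau_{n+1}$ on an event that has probability at least $1/2$ and is independent of $\tau_{n+1}$. Both arguments apply to $\varphi$, which inherits (R1) almost everywhere.

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Write $\varphi=\varphi(\tau,\sqrt r g)$ and $H(r)=\E[\varphi^2-r\varphi]$. By~\eqref{eq:sixth}, $H(r)>0$ for $r<1/6$, and clearly $H(1)\le0$. Differentiating the normal density shows that $H$ is smooth and
\[
rH'(r)=\tfrac12\E[(\varphi^2-r\varphi)(g^2-1)]-r\E\varphi.
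\]
At a zero of $H$ in $(0,1]$ we have $r\E\varphi=\E\varphi^2\ge1/6$ and $r\ge(\E\varphi^2)^{1/2}>0.4$. The range of $v^2-rv$ on $[0,1]$ has length $(1-r/2)^2<0.64$. Since $g^2-1$ has mean $0$ and $\E\max\{0,g^2-1\}=\sqrt{2/(\pi e)}<1/2$, we get $rH'(r)<0.16-1/6<0$. So $H$ has negative slope at every zero, and there is exactly one.
\end{proof}

\begin{lemma}\label{lem:moments}
For each regular semantics there is a function $\omega$, with $\omega(\eta)\to\omega(0)=0$ as $\eta\to0$, such that every $\eta$-perturbation $y$ with $\eta\le1/24$ almost surely satisfies
\[
\liminf\|y\|_n^2\ge\tfrac1{12},\qquad
\limsup|r_n(y)-r|\le\omega(\eta),\qquad
\limsup\big|\|y\|_n^2-\|\psi\|^2\big|\le\omega(\eta).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:sixth} and (F1), $\liminf\|y\|_n^2\ge1/6-2\eta$. By Lemma~\ref{lem:clt}, Lemma~\ref{lem:drift} applies with $X=y^2$, $Y=y$, $K=[1/13,1]$, $\varepsilon=3\eta$, and $H$ from the previous proof. As $\eta\to0$, the set $\{w\in K:|H(w)|\le3\eta\}$ shrinks to $\{r\}$, which gives the second bound. The third follows from the second, Lemma~\ref{lem:clt} and (F1), after enlarging $\omega$.
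\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Let $f_k(\tau)$ and $f'_k(\tau)$ be the coefficients of $\psi(\tau,\cdot)$ and $\psi'(\tau,\cdot)$ in the orthonormal Hermite basis. Then
\begin{equation}\label{eq:hermite}
\Psi(c)=\sum_{k\ge0}b_kc^k,\qquad b_k=\frac{\E[f_kf'_k]}{\|\psi\|\|\psi'\|},\qquad |b_k|\le\sqrt{\mu_k\mu'_k},
\end{equation}
where $\mu_k=\E f_k^2/\|\psi\|^2$ and $\mu'_k=\E (f'_k)^2/\|\psi'\|^2$ are probability distributions on $k\ge0$. Thus $\sum|b_k|\le1$, and $\Psi$ is either constant or a holomorphic map of the open unit disc into itself. It is not the identity. Indeed, responses are nonnegative, so $b_0=0$ means that for almost every $\tau$ one of them vanishes, and then $\Psi\equiv0$. By the Schwarz lemma, $\Psi$ has at most one fixed point in the open disc.

The norms converge by Lemma~\ref{lem:moments}. Put $\nu=\|\psi\|\|\psi'\|$. By Lemmas~\ref{lem:clt} and~\ref{lem:moments}, Lemma~\ref{lem:drift} applies with $X=xy$, $Y=1$, $K=[0,1]$, $\varepsilon=0$, and
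\begin{equation}\label{eq:H}
H(w)=\nu\,\Psi(\min\{1,w/\nu\})-w.
\end{equation}
The zeros of $H$ are the numbers $\nu c$ with $c=\Psi(c)\in[0,1]$. There are at most two, so $\langle x,y\rangle_n$ converges to one of them. Finally, $\Psi(1)<1$ for nonproportional responses, by the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:consensus}}\label{app:main}

Let $x,y$ be as in Theorem~\ref{thm:main}, with influence functions $\iota,\iota'$. In case (ii) we condition on $\tau_1$. Both sequences are $0$-perturbations, and both responses equal $\mathbf 1_{g>0}$. Put
\[
z_j=y_j-x_j,\qquad N_n(\eta)=\#\{j\le n:|z_j|\ge\eta\}.
\]
Our aim is to show that $N_n(\eta)$ grows linearly for some $\eta>0$. For fixed $n$, write $p=p_n$, $d=d_n$, $\alpha^x=\sum\xi_jx_j$ and $\alpha^y=\sum\xi_jy_j$. The letter $\kappa$ denotes positive constants independent of $n$, whose value may change.

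We will steer $(\alpha^x,\alpha^y)$ using selected parents of $a_{n+1}$. The next lemma controls the remaining parents.

\begin{lemma}\label{lem:ball}
For every $t_0>0$ there is $\kappa>0$, depending only on $t_0$ and $\bar p$, such that for all $I\subseteq\{1,\ldots,n\}$ and $t_0\le t\le\sqrt d$,
\[
\PP_n\Big(\Big|\sum_{j\in I}\xi_jx_j\Big|\le t\ \text{ and }\ \sum_{j\in I}\xi_jy_j\ge0\Big)\ge\frac{\kappa t}{\sqrt d}.
\]
\end{lemma}

\begin{proof}
By the symmetry $\xi\mapsto-\xi$, the second condition costs at most a factor $2$, so we consider only the first. Split $[0,1]$ into $L=\lceil16/t_0^2\rceil$ equal intervals. In each, sort the values $x_j$ with $j\in I$ and pair consecutive ones, leaving at most one unpaired. With probability at least $(1-\bar p)^L$, every unpaired index has $\xi_j=0$.

The pairs $(v_i,v'_i)$ satisfy $\sum|v_i-v'_i|\le1$, and hence $\sum(v_i-v'_i)^2\le t_0^2/16$. Let $\zeta_i$ be independent copies of $\xi_1$, and put $U=\sum\zeta_iv_i$ and $U'=\sum\zeta_iv'_i$. By Chebyshev's inequality, the event
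\[
G=\{|U|\le2\sqrt d,\ |U-U'|\le t/2\}
\]
has probability at least $1/2$. The contribution of the paired indices has the law of $U-U''$, where $U''$ is a copy of $U'$ independent of $U$. Partition $[-2\sqrt d,2\sqrt d]$ into at most $9\sqrt d/t$ intervals $Q$ of length at most $t/2$. Then
\[
\PP_n(|U-U''|\le t)\ge\sum_Q\PP_n(U\in Q)\,\PP_n\big(\operatorname{dist}(U',Q)\le t/2\big)
\ge\sum_Q\PP_n(U\in Q,\,G)^2\ge\frac{t}{36\sqrt d},
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

Next, existing disagreement produces new disagreement at a square-root rate.

\begin{lemma}\label{lem:amplify}
For every $\eta\in(0,1/2]$ there are $M(\eta),\kappa>0$ such that, almost surely, for all large $n$,
\[
p_nN_n(\eta)\ge M(\eta)\quad\Longrightarrow\quad \PP_n(z_{n+1}\ge1/2)\ge\kappa\sqrt{N_n(\eta)/n}.
\]
\end{lemma}

\begin{proof}
Since $c_n\ge0$, we have $\Omega(c_n)\ge1/4$. By Lemma~\ref{lem:clt} and (F1), for large $n$ at least $n/5$ indices $j\le n$ have $x_j,y_j>1-\eta/4$. Let $m=\lfloor N_n(\eta)/5\rfloor$. Choose a set $J_1$ of $m$ indices with $|z_i|\ge\eta$, and a set $J_2$ of $m$ indices with $x_j,y_j>1-\eta/4$. They are disjoint, and for $i\in J_1$ and $j\in J_2$,
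\[
|x_iy_j-y_ix_j|\ge|x_i-y_i|-\eta/2\ge\eta/2.
\]
Put $J=J_1\cup J_2$, $t=\sqrt{pm}\le\sqrt d$, and $(U,V)=t^{-1}\sum_{j\in J}\xi_j(x_j,y_j)$. The covariance matrix of $(U,V)$ has entries in $[0,2]$ and, by the Cauchy--Binet formula, determinant at least $\eta^2/4$. It therefore belongs to a compact set of nonsingular matrices depending only on $\eta$. The summands have norm at most $\sqrt2/t$. By Lindeberg's theorem and compactness, there are $t_0,\kappa_0>0$ such that
\[
\PP_n(U<-2,\ V>1)\ge\kappa_0\qquad\text{whenever }t\ge t_0.
\]
By open-mindedness, we may enlarge $t_0$ so that $\iota(\tau,-t_0)\le1/4$ and $\iota'(\tau,t_0)\ge3/4$ for all $\tau$ in a set of measure at least $1/2$.

Let $M(\eta)=5(t_0^2+1)$. If $pN_n(\eta)\ge M(\eta)$, then $t\ge t_0$ and $m\ge N_n(\eta)/10$. Apply Lemma~\ref{lem:ball} to the complement of $J$. By independence, $\alpha^x<-t$ and $\alpha^y>t$ hold together with probability at least $\kappa t/\sqrt d=\kappa\sqrt{m/n}$. Given this event, $z_{n+1}\ge1/2$ with probability at least $1/2$.
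\end{proof}

It remains to show that the hypothesis of Lemma~\ref{lem:amplify} is eventually met.

\begin{lemma}\label{lem:seed}
There is $\eta\in(0,1/2]$ such that $p_nN_n(\eta)\to\infty$ almost surely.
\end{lemma}

\begin{proof}
We use the following consequence of (F2) and the monotonicity of $d_n$.
\begin{itemize}
\item[$(*)$] If $\PP_n(E_{n+1})\ge\kappa/\sqrt{d_n}$ for all large $n$, then almost surely, for large $n$, at least $\kappa n/(2\sqrt{d_n})$ of $E_1,\ldots,E_n$ occur. Hence $p_n$ times their number tends to infinity.
\end{itemize}

Consider case (i). Exchanging the semantics if necessary, we have $\iota'(\tau_0,a)>\iota(\tau_0,a)$ for some $\tau_0\in(0,1)$ and some real $a\ne0$. By continuity, there are $t>0$, $\eta\in(0,1/2]$ and an open interval $T\ni\tau_0$ such that
\begin{equation}\label{eq:gap}
\iota'(\tau,a-2t)\ge\iota(\tau,a+2t)+\eta\qquad(\tau\in T).
\end{equation}
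Fix an integer $k>|a|$, and put $b=|a|/k\in(0,1)$ and $\eta'=\min\{1/2,t/(2k)\}$.

Since $\iota(b,0)=b$, we have $|x_{n+1}-b|<\eta'$ whenever $(\tau_{n+1},\alpha^x)$ lies in a fixed neighborhood of $(b,0)$. By Lemma~\ref{lem:ball} and $(*)$,
\begin{equation}\label{eq:many}
p_n\,\#\{j\le n:|x_j-b|<\eta'\}\to\infty.
\end{equation}
By $(*)$, it now suffices to prove that $\PP_n(z_{n+1}\ge\eta)\ge\kappa/\sqrt d$ for all large $n$. If $pN_n(\eta')\ge M(\eta')$, this follows from Lemma~\ref{lem:amplify}, because $N_n(\eta')/n\ge M(\eta')/d$.

Otherwise, by~\eqref{eq:many}, there are $k$ disjoint blocks of $\lceil1/p\rceil$ indices $j\in\{2,\ldots,n\}$ with $|x_j-b|<\eta'$ and $|z_j|<\eta'$. The probability that a given block has exactly one nonzero $\xi_j$, and that it has the sign of $a$, is
\[
\lceil1/p\rceil\,\frac p2\,(1-p)^{\lceil1/p\rceil-1}\ge\frac12(1-\bar p)^{1/\bar p}.
\]
If this happens in every block, the total contributions of the blocks to $\alpha^x$ and to $\alpha^y$ are both within $2k\eta'\le t$ of $a$. Apply Lemma~\ref{lem:ball} to the other indices. With probability at least $\kappa/\sqrt d$, we have $\alpha^x\le a+2t$, $\alpha^y\ge a-2t$ and $\tau_{n+1}\in T$. By~\eqref{eq:gap} and monotonicity, $z_{n+1}\ge\eta$ on this event.

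In case (ii), let $e=\operatorname{sgn}(z_1)\ne0$, so that $ey_1=ex_1+|z_1|$. The function $\iota(1/2,\cdot)$ is continuous, nondecreasing and nonconstant. Hence $\iota(1/2,a+ey_1)>\iota(1/2,a+ex_1)$ for some $a\ne0$. Choose $t,\eta,T$ with
\[
\iota(\tau,a+ey_1-2t)\ge\iota(\tau,a+ex_1+2t)+\eta\qquad(\tau\in T)
\]
in place of~\eqref{eq:gap}, and repeat the argument with one change. In the last step, exclude index $1$ from the application of Lemma~\ref{lem:ball} and require $\xi_1=e$. This costs the constant factor $p/2$, and adds $ex_1$ to $\alpha^x$ and $ey_1$ to $\alpha^y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ from Lemma~\ref{lem:seed}, and let $\Lambda_n=\sum_{j<n}\PP_j(|z_{j+1}|\ge\eta)$. By (F2), $\Lambda_n\to\infty$ and $N_n(\eta)/\Lambda_n\to1$. Lemmas~\ref{lem:amplify} and~\ref{lem:seed} give $\Lambda_{n+1}-\Lambda_n\ge\kappa\sqrt{\Lambda_n/n}$ for large $n$. Since also $\Lambda_{n+1}\le\Lambda_n+1\le4\Lambda_n$, we obtain
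\[
\sqrt{\Lambda_{n+1}}-\sqrt{\Lambda_n}\ge\frac{\kappa}{3\sqrt n}.
\]
Summing shows that $\liminf\Lambda_n/n>0$, and hence $\liminf\|x-y\|_n>0$, almost surely.

By Proposition~\ref{prop:corr}, both $\|x\|_n^2$ and $\|y\|_n^2$ tend to $1/2$, and $c_n$ converges to a fixed point of $\Psi(c)=2\Omega(c)=1-\arccos(c)/\pi$. We have just excluded the limit $1$. By~\eqref{eq:D}, the other fixed point is $1-D$, so $c_n\to1-D$. Lemma~\ref{lem:clt} and (F1), applied to a countable dense set of continuous functions, show that the empirical distribution converges to the law of $(\mathbf 1_{g>0},\mathbf 1_{g'>0})$, where $g,g'$ have correlation $1-D$. As $\Omega(1-D)=(1-D)/2$, this is the stated distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consensus}]
Put $c=1-D$, so that $\Omega(c)=c/2$. With $g''$ a further independent standard normal variable, let
\[
\psi'(g)=\Phi\big(\sqrt{c/D}\,g\big)=\PP\big(\sqrt c\,g+\sqrt D\,g''>0\mid g\big).
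\]
If $g,g'$ have correlation $t$, this representation and (F3) give
\begin{equation}\label{eq:cns}
\E[\psi'(g)\psi'(g')]=\Omega(ct),\qquad \E[\mathbf 1_{g>0}\,\psi'(g')]=\Omega(t\sqrt c).
\end{equation}
Thus $\E(\psi')^2=c/2=c\,\E\psi'$. By Proposition~\ref{prop:scale}, \sem{cns} has $r=c$ and response $\psi'$. For the pair $x^i,y$, the responses are not proportional, and $\Psi(t)=2\Omega(t\sqrt c)/\sqrt c$ has the fixed point $\sqrt c$. Proposition~\ref{prop:corr} and Theorem~\ref{thm:main} now give, for $i\ne l$,
\[
\|x^i\|_n^2\to\tfrac12,\qquad \langle x^i,x^l\rangle_n\to\tfrac c2,\qquad \langle x^i,y\rangle_n\to\tfrac c2,\qquad \|y\|_n^2\to\tfrac c2.
\]
Expanding the square, the limit in the theorem is $\frac1{2k}+\frac{(k-1)c}{2k}-c+\frac c2=\frac D{2k}$.
\end{proof}

\section{Proofs of the Robustness Results}

We use a standard description of the Gaussian Sobolev space~\cite[Ch.~1]{Bogachev}. A square-integrable function $f$ of a standard normal variable, with Hermite coefficients $f_k$, satisfies $\sum kf_k^2<\infty$ if and only if it agrees almost everywhere with a locally absolutely continuous function with square-integrable derivative. The sum then equals the second moment of that derivative. A monotone function that agrees almost everywhere with a continuous function agrees with it everywhere. Hence, in the notation of~\eqref{eq:hermite}, $\chi=\sum k\mu_k$.

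\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The map of the pair $(\sigma,\sigma)$ is $\Psi_\sigma(t)=\sum\mu_kt^k$. It is a probability generating function with $\mu_0>0$ and mean $\chi$. By convexity, if $\chi\le1$, then $\Psi_\sigma(t)>t$ on $[0,1)$. If $\chi>1$, it has a fixed point $c_\sigma\in(0,1)$, and $\Psi_\sigma(t)<t$ on $(c_\sigma,1)$.

Suppose that $\chi\le1$, and let $y$ be an $\eta$-perturbation. Take $H$ as in~\eqref{eq:H}, with $\Psi=\Psi_\sigma$ and $\nu=\|\psi\|^2$. Its only zero is $\nu$. By Lemmas~\ref{lem:clt} and~\ref{lem:moments} and uniform continuity, Lemma~\ref{lem:drift} applies to $\langle x,y\rangle_n$ with an error $\varepsilon(\eta)$ that does not depend on $y$ and tends to $0$ with $\eta$. So all limit points of $\langle x,y\rangle_n$, $\|x\|_n^2$ and $\|y\|_n^2$ approach $\nu$ as $\eta\to0$, uniformly in $y$. Hence $\sigma$ is robust.

Suppose that $\chi>1$, and let $y$ be the strength sequence of a regular semantics with nonproportional response. By Proposition~\ref{prop:corr}, $c_n\to c=\Psi(c)<1$. By~\eqref{eq:hermite} and the Cauchy--Schwarz inequality,
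\[
c^2\le\Big(\sum_k\sqrt{\mu_k\mu'_k}\,c^k\Big)^2\le\Psi_\sigma(c^2).
\]
Therefore $c^2\le c_\sigma$. The stated bound follows from $\|x-y\|_n^2\ge\|x\|_n^2(1-c_n^2)$.

Finally, for $0<\eta<1$, let $F'=(1-\eta)F+\eta\tau$. This update function is regular, with profile $(1-\eta)\varphi+\eta\tau$, and its strength sequence is an $\eta$-perturbation of $\sigma$. Suppose that its response were $\ell\psi$ for a constant $\ell$. For almost every $\tau$, both limits $v=\varphi(\tau,\pm\infty)$ would then solve $(1-\eta)v+\eta\tau=\ell v$. This equation has at most one solution, so $\varphi(\tau,\cdot)$ would be constant and $\chi=0$, a contradiction. Thus the lower bound applies for every $\eta\in(0,1)$, and $\sigma$ is not robust.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dilution}]
Since $\chi\le1$, the function $\varphi(\tau,\cdot)$ is continuous for almost every $\tau$. It is at least $\tau$ for $u>0$ and at most $\tau$ for $u<0$, so $\varphi(\tau,0)=\tau$. As $|\dsum|=\alpha^2/s$, the claim is (R2) at $u=0$.
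\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existing}]
By Lemmas~\ref{lem:clt} and~\ref{lem:moments} and (F1), $\|x-\tau\|_n^2\to\E(\psi-\tau)^2$. This gives all claims about inertness. The profiles in (i) have a jump, so $\chi=\infty$, and the profile in (ii) has $\chi=0$. For the remaining semantics, Duality gives $\E\psi=1/2$, and hence $r=2\|\psi\|^2\ge1/2$.

(iii) Let $h(v)=v^4/(1+v^4)$. With $v=\sqrt{\lambda r}\,|g|$, the response is $\tau+(1-\tau)h(v)$ for $g>0$ and $\tau-\tau h(v)$ for $g<0$. Thus $\chi=\frac{2\lambda}3\E\,h'(\sqrt{\lambda r}\,|g|)^2$. The density of $\sqrt{\lambda r}\,|g|$ is at most $\sqrt{2/(\pi\lambda r)}$, and
\[
\int_0^\infty h'(v)^2\,dv=\frac{4\,\Gamma(7/4)\,\Gamma(9/4)}{\Gamma(4)}=\frac{5\sqrt2\,\pi}{32}.
\]
Using $\lambda\le2$ and $r\ge1/2$, we obtain $\chi\le5\sqrt\pi/12<0.74$.

(iv) The case $\gamma=0$ is trivial. Otherwise, put $\beta=\gamma\lambda/2$ and $b=\beta r$, so that $\psi=[\tau+bg|g|]_0^1$. Let $Z=\min\{1,bg^2\}$. Integrating over $\tau$ and the sign of $g$, and substituting $v=\sqrt b\,g$, gives
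\begin{align*}
Q(b):=\|\psi\|^2&=\E\Big[\frac13+\frac{Z^2}2-\frac{Z^3}3\Big]
=\frac12-\frac{2}{\sqrt{2\pi b}}\int_0^1\Big(\frac16-\frac{v^4}2+\frac{v^6}3\Big)e^{-v^2/(2b)}\,dv,\\
G(b):=\E(\partial_g\psi)^2&=\E\big[4b^2g^2(1-Z)\big]
=\frac{8\sqrt b}{\sqrt{2\pi}}\int_0^1v^2(1-v^2)\,e^{-v^2/(2b)}\,dv.
\end{align*}
We have $1/3\le Q\le1/2$ and $bQ'(b)=\E[Z^2-Z^3]\le4/27<Q(b)/2$. So $Q(b)/\sqrt b$ is strictly decreasing, while $G(b)/\sqrt b$ is positive, bounded and increasing. Consequently, both $\chi=G(b)/Q(b)$ and $\beta=b/(2Q(b))$ increase continuously and strictly from $0$ to $\infty$ with $b$. Hence there is a unique $\gamma^*$ such that $\chi\le1$ if and only if $\beta\le\gamma^*$.

To locate $\gamma^*$, bound the exponential between its Taylor polynomials of degrees $3$ and $4$. Both polynomial factors in the integrals are nonnegative. To within $10^{-3}$, this gives
\[
G(1.3)=0.413,\quad Q(1.3)=0.425,\qquad G(1.4)=0.434,\quad Q(1.4)=0.428.
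\]
So $\chi<1$ at $b=1.3$, where $\beta>1.52$, and $\chi>1$ at $b=1.4$, where $\beta<1.64$.

(v) By~\eqref{eq:cns}, $\Psi_{\sem{cns}}(t)=2\Omega(ct)/c$ with $c=1-D$. Its slope at $1$ is $\chi=1/(\pi\sin\pi D)<1$. Now let $y$ be the strength sequence of any robust regular semantics. Its gain is finite, so its response is not proportional to $\mathbf 1_{g>0}$. Theorem~\ref{thm:robust}, with $\|\psi\|^2=1/2$ and $c_\sigma=1-D$, gives $\lim\|x^i-y\|_n^2\ge D/2$ for each $i$. Moreover, $\|x^i-x^l\|_n^2\to D$ for $i\ne l$. Therefore
\[
\Big\|\frac1k\sum_ix^i-y\Big\|_n^2=\frac1k\sum_i\|x^i-y\|_n^2-\frac1{k^2}\sum_{i<l}\|x^i-x^l\|_n^2
\]
has limit at least $\frac D2-\frac{(k-1)D}{2k}=\frac D{2k}$.
\end{proof}

\end{document}
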